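# "Bias-Variance" Bounds for Temporal Difference Updates: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short analysis of the phased temporal difference (TD) updates of Kearns and Singh. Their main theorem, a one-phase error recurrence for TD($k$), is false as stated, so it cannot be proved in full. We prove a corrected recurrence for both TD($k$) and TD($\lambda$) with one application of Hoeffding's inequality. With the failure probability counted per state, it implies the original theorem, with the original constants, for exactly those discount factors and backup lengths for which that theorem is true. A second short argument recovers the original learning-curve bounds for every discount factor, $k$ and $\lambda$, given a constant initial estimate and mild conditions on the confidence level and sample size.

## 1 Introduction

*Policy evaluation* asks for the expected discounted return $V^\pi$ of a policy $\pi$ in a Markov decision process (MDP) that can only be sampled. TD methods [7] estimate it by combining observed rewards with their own earlier predictions. Long backups lean on the rewards, which are noisy, and short backups lean on the predictions, which may be wrong [8].

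Kearns and Singh [4] quantified this trade-off in a model where each phase supplies $n$ fresh trajectories from every state. If $\Delta_t$ is the largest error after phase $t$, their Theorem 1 asserts that TD($k$) satisfies

$$\Delta_t\le \frac{1-\gamma^k}{1-\gamma}\,\epsilon_k+\gamma^k\Delta_{t-1},\qquad \epsilon_k=\sqrt{\frac{3\log(k/\delta)}{n}},\tag{1}$$

with failure probability $\delta$. Their sketch bounds each of $k$ reward averages and takes a union bound. For TD($\lambda$) they also truncate the reward sequence and optimize the truncation point. Romoff et al. [6, Theorem 3] restate (1) with $\sqrt{2\log(2k/\delta)/n}$ in place of $\epsilon_k$. Pan and Schölkopf [5] recently observed that the underlying decomposition omits the sampling error in the state reached at step $k$. They go on to bound the variance of phased TD by that of Monte Carlo.

Here we return to high-probability bounds. Treating the backup as a whole accounts for the missing error. It also removes the union bound over rewards, the truncation, and the separate treatment of TD($\lambda$). We obtain:

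1. A corrected recurrence for both families, with a proof of a few lines.
2. A proof of (1) for every pair $(\gamma,k)$ for which it is valid, and a counterexample for every other pair.
3. A direct proof of the learning-curve bounds that [4] derives from its recurrences, under the conditions noted in the abstract.

Our tools have clear precedents. Concentrating the backup of a fixed function and then using contraction is standard; compare the analysis of phased Q-learning in [3]. The induction in Theorem 2 is an exponential-moment counterpart of the variance recursion in [5, Lemma 2], and it uses Hoeffding's chord bound [1]. Kalyanakrishnan, Shah and Guguloth [2] obtain related bounds for model-based estimates by regrouping the samples into independent simulations. In our argument, Hölder's inequality takes the place of that construction.

## 2 Technical Preliminaries

The MDP has $N$ states, rewards in $[-1,1]$, and discount factor $0<\gamma<1$. A trajectory under $\pi$ is written $\tau=(s_0,r_0,s_1,r_1,\ldots)$. As in [4], $r_j$ is drawn from $R(\cdot|s_j)$ and, separately, $s_{j+1}$ is drawn from $P(\cdot|s_j,\pi(s_j))$. Thus, for a given start state, $r_0$ is independent of the rest of the trajectory.

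Both families back up a function $f$ on the states by a rule of the form

$$G(\tau,f)=\sum_{j\ge0}a_jr_j+\sum_{j\ge1}b_jf(s_j).$$

The weights and their sums are as follows, with unlisted weights equal to zero.

| | $a_j$ | $b_j$ | $A=\sum_j a_j$ | $B=\sum_j b_j$ |
|---|---|---|---|---|
| TD($k$) | $\gamma^j$ for $j<k$ | $\gamma^k$ for $j=k$ | $\frac{1-\gamma^k}{1-\gamma}$ | $\gamma^k$ |
| TD($\lambda$) | $(\gamma\lambda)^j$ | $(1-\lambda)\lambda^{j-1}\gamma^j$ | $\frac1{1-\gamma\lambda}$ | $\frac{(1-\lambda)\gamma}{1-\gamma\lambda}$ |

We use three facts. The first is the Bellman equation, and the others are immediate from the table.

- **(a)** $\mathbf E\,G(\tau,V^\pi)=V^\pi(s)$ when $\tau$ starts at $s$.
- **(b)** $|G(\tau,f)-G(\tau,g)|\le B\max_s|f(s)-g(s)|$.
- **(c)** $a_0=1$ and $A+B/(1-\gamma)=1/(1-\gamma)$.

Phase $t$ draws a fresh set $S(t)$ of independent trajectories, $n$ from each state. If $\tau_1,\ldots,\tau_n$ are those starting at $s$, the update and its error are

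$$\hat V_t(s)=\frac1n\sum_{i=1}^nG(\tau_i,\hat V_{t-1}),\qquad \Delta_t=\max_s|\hat V_t(s)-V^\pi(s)|.$$

Following footnote 1 of [4], we take $\delta\in(0,1)$ to be the failure probability *per state*. A bound on $\Delta_t$, including (1), may then fail with probability $N\delta$. Section 4 shows that some dependence on $N$ is necessary. Put

$$\epsilon=\sqrt{\frac{2\log(2/\delta)}{n}}.$$

We have $\epsilon\le\epsilon_k$ exactly when $4\delta\le k^3$, and so whenever $k\ge2$ or $\delta\le1/4$.

We use Hoeffding's inequality [1, Theorem 2] in the following form. If the $X_m$ are independent and $|X_m|\le c_m$, then with probability at least $1-\delta$,

$$\Big|\sum_m(X_m-\mathbf EX_m)\Big|\le\sqrt{2\log(2/\delta)\sum_mc_m^2}.$$

## 3 Error Bounds for Phased TD

**Theorem 1** *(Error Recurrence) Let $c=\sqrt{1+\gamma^2/(1-\gamma)^2}$, and fix $\hat V_{t-1}$. For phased TD($k$) or TD($\lambda$), with probability at least $1-N\delta$ over $S(t)$,*

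$$\Delta_t\le c\,\epsilon+B\,\Delta_{t-1}.\tag{2}$$

**Proof:** Fix a state $s$ and write $G(\tau_i,V^\pi)=r_0^i+Z_i$. The $2n$ variables $r_0^i,Z_i$ are independent. We have $|r_0^i|\le1$, and since $|V^\pi|\le1/(1-\gamma)$, fact (c) gives $|Z_i|\le\gamma/(1-\gamma)$. By (a) and Hoeffding's inequality, with probability at least $1-\delta$,

$$\Big|\frac1n\sum_iG(\tau_i,V^\pi)-V^\pi(s)\Big|\le c\,\epsilon.$$

Replacing $V^\pi$ by $\hat V_{t-1}$ in the average turns it into $\hat V_t(s)$, and by (b) moves it by at most $B\Delta_{t-1}$. A union bound over $s$ finishes the proof. □

For TD($k$), inequality (2) implies (1) whenever $c\epsilon\le A\epsilon_k$. Squaring shows that this holds for all $n$ and $\delta$ if

$$k\ge2\qquad\text{and}\qquad 3(1-\gamma^k)^2\ge2\big(\gamma^2+(1-\gamma)^2\big).\tag{3}$$

For example, when $\gamma=0.9$ this says $k\ge13$. Section 4 proves the converse. Hence *(1) is valid for all MDPs, $n$ and $\delta$ if and only if (3) holds*, and no argument can cover more pairs $(\gamma,k)$ than the one above.

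We turn next to learning curves. Iterating (2) gives the asymptote $c\epsilon/(1-B)$. For short backups this exceeds the asymptote claimed in [4] by a factor of order $1/(1-\gamma)$. We avoid that loss by carrying an exponential moment through the phases and converting it to a probability only at the end.

**Theorem 2** *(Learning Curve) Fix $\hat V_0$, and let $h=\frac12(\max_s\hat V_0(s)-\min_s\hat V_0(s))$. For phased TD($k$) or TD($\lambda$) and any $t\ge1$, with probability at least $1-N\delta$,*

$$\Delta_t\le\Big(\frac{1-B^t}{1-\gamma}+B^th\Big)\epsilon+B^t\Delta_0.\tag{4}$$

**Proof:** Set $H_0=h$ and $H_t=A+BH_{t-1}$. By (c), $H_t$ is the coefficient of $\epsilon$ in (4).

Since $G$ is affine in $f$ and $S(t)$ is independent of $\hat V_{t-1}$, we have $\mathbf E\hat V_t(s)=\mathbf E\,G(\tau,\mathbf E\hat V_{t-1})$. By (a), (b) and induction, the bias $|\mathbf E\hat V_t(s)-V^\pi(s)|$ is at most $B^t\Delta_0$. It therefore suffices to show, for each $s$, that

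$$\Pr\big[\,|\hat V_t(s)-\mathbf E\hat V_t(s)|>H_t\epsilon\,\big]\le\delta.\tag{5}$$

Adding a constant to $\hat V_0$ shifts $\hat V_t$ by a deterministic constant, so in proving (5) we may assume $|\hat V_0|\le h$. Write $\hat V_t=H_tW_t$, taking $W_0=0$ if $h=0$, and let $\mu_t=\mathbf EW_t$. The update becomes

$$W_t(s)=\frac1n\sum_iY_i,\qquad Y_i=\sum_jp_jr_j^i+\sum_jq_jW_{t-1}(s_j^i).$$

The weights $p_j=a_j/H_t$ and $q_j=b_jH_{t-1}/H_t$ are nonnegative and together sum to one. In particular, $|W_t|\le1$ for all $t$.

Fix a real $\theta$ and let $\ell(x)=\cosh\theta+x\sinh\theta$. This is the chord of $e^{\theta x}$ over $[-1,1]$, so $e^{\theta x}\le\ell(x)$ on that interval. Writing $\|X\|_n=(\mathbf E|X|^n)^{1/n}$, we claim that

$$\big\|e^{\theta W_t(s)}\big\|_n\le\ell(\mu_t(s))\qquad\text{for all }s.\tag{6}$$

For $t=0$ this is the chord bound. For the inductive step, condition on $S(t)$, which leaves the law of $W_{t-1}$ unchanged. Put $y_i=\sum_jp_jr_j^i+\sum_jq_j\mu_{t-1}(s_j^i)$. Under this conditioning, convexity and the triangle inequality give

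$$\big\|e^{\theta Y_i}\big\|_n\le\sum_jp_je^{\theta r_j^i}+\sum_jq_j\big\|e^{\theta W_{t-1}(s_j^i)}\big\|_n\le\ell(y_i).$$

The last step uses the chord bound, the inductive hypothesis, and the fact that $\ell$ is affine. Hölder's inequality now yields

$$\mathbf E\big[e^{n\theta W_t(s)}\,\big|\,S(t)\big]=\mathbf E\Big[\prod_{i=1}^ne^{\theta Y_i}\,\Big|\,S(t)\Big]\le\prod_{i=1}^n\ell(y_i).$$

Each $y_i$ depends only on $\tau_i$ and has mean $\mu_t(s)$. By independence, the last product has expectation $\ell(\mu_t(s))^n$, which proves (6).

Finally, for $|\mu|\le1$ the function $g(\theta)=\log(\cosh\theta+\mu\sinh\theta)$ satisfies $g(0)=0$, $g'(0)=\mu$ and $g''=1-(g')^2\le1$. Thus $g(\theta)\le\mu\theta+\theta^2/2$, and (6) gives

$$\mathbf E\,e^{n\theta(W_t(s)-\mu_t(s))}\le e^{n\theta^2/2}.$$

Markov's inequality with $\theta=\pm\epsilon$ bounds the probability in (5) by $2e^{-n\epsilon^2/2}=\delta$. □

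The right side $D_t$ of (4) satisfies $D_t=A\epsilon+BD_{t-1}$. So the coefficients in (1) correctly describe how the *bounds* evolve, even where they fail for the realized errors. The proof also allows any predetermined schedule for $k$ or $\lambda$, with $B^t$ replaced by the product of the successive values of $B$.

To compare with [4], take a constant initial estimate, so that $h=0$, and use their normalization $\Delta_0=1$. For TD($k$), if $k\ge2$ or $\delta\le1/4$, then (4) gives

$$\Delta_t\le\frac{1-\gamma^{kt}}{1-\gamma}\sqrt{\frac{3\log(k/\delta)}n}+\gamma^{kt}.\tag{7}$$

This is their Equation (2).

For TD($\lambda$), their Theorem 2 asserts $\Delta_t\le a_\lambda+B\Delta_{t-1}$, where

$$a_\lambda=A\min_k\big\{(1-(\gamma\lambda)^k)\,\epsilon_k+(\gamma\lambda)^k\big\}.$$

Suppose $\delta\le1/4$ and $n\ge2\log(2/\delta)$. The expression in braces is then a convex combination of $\epsilon_k\ge\epsilon$ and $1\ge\epsilon$, so $a_\lambda\ge A\epsilon$. Since $1/(1-\gamma)=A/(1-B)$, inequality (4) gives

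$$\Delta_t\le a_\lambda\frac{1-B^t}{1-B}+B^t.$$

This is their Equation (4). As in their footnote, setting $\delta=\delta'/(tN)$ makes either bound hold throughout the first $t$ phases with probability at least $1-\delta'$.

## 4 Some Counterexamples

Consider a process with three states $o,+,-$. The states $+$ and $-$ are absorbing and pay $+1$ and $-1$ at every step. State $o$ pays a fair random sign $\xi$ and moves to the state named by an independent fair sign $\eta$. Thus $V^\pi(o)=0$ and $V^\pi(\pm)=\pm1/(1-\gamma)$.

Take $\hat V_{t-1}=V^\pi$, so that $\Delta_{t-1}=0$. For any $k$ or $\lambda$, the update is exact at the absorbing states, and (c) gives

$$\Delta_t=|X_t|,\qquad X_t=\frac1n\sum_{i=1}^n\Big(\xi_i+\frac{\gamma}{1-\gamma}\,\eta_i\Big).$$

**Failure with probability one.** If $n$ is odd, then $|\sum_i\eta_i|\ge1$, and so

$$|X_t|\ge\frac{\gamma}{n(1-\gamma)}-1.$$

The right side of (1) is at most $k\epsilon_k$, whatever $\gamma$ is. For $\gamma$ close enough to 1, inequality (1) therefore fails on every sample. Changing the constants in $\epsilon_k$, as in [6], does not help. The TD($\lambda$) recurrence of [4] fails in the same way for each $\lambda<1$, because $a_\lambda\le\epsilon_1+\lambda/(1-\lambda)$.

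**Condition (3) is necessary.** Each summand of $X_t$ has mean zero and variance $c^2$. By the central limit theorem, as $n\to\infty$ the probability that (1) fails tends to

$$\Pr\Big[\,|Z|>\frac Ac\sqrt{3\log(k/\delta)}\,\Big],$$

where $Z$ is standard normal. As $\delta\to0$, this limit is $\delta^{\rho+o(1)}$ with $\rho=3A^2/(2c^2)$. If the second inequality of (3) is false, then $\rho<1$. For small $\delta$ and large $n$, the failure probability then exceeds the permitted $3\delta$.

For $k=1$ and any $\gamma$, use instead a single state paying a fair sign, with $\hat V_{t-1}=0$, $n=1$ and $\delta=3/4$. Then $\Delta_{t-1}=0$ and $\Delta_t=1>\epsilon_1$ on every sample. This completes the converse stated in Section 3.

**Other initial estimates.** In the three-state process, compare a run from any $\hat V_0$ with the run from $V^\pi$ on the same data. State $o$ is never revisited, so the second run has error $|X_t|$ in every phase $t\ge1$. By (b), the first run satisfies

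$$\big|\Delta_t-|X_t|\big|\le B^t\Delta_0.\tag{8}$$

This has three consequences.

- The failure of (1) does not depend on starting at $V^\pi$. For even $n$, the event $X_{t-1}=0$ has positive probability. Given that event, (1) fails whenever $|X_t|>A\epsilon_k+2B^t\Delta_0$, so the central limit argument applies once $t$ is large.
- Bound (7) needs some restriction on $\hat V_0$. For $\hat V_0=V^\pi+1$ we have $\Delta_0=1$ and $\Delta_t\ge|X_t|-1$. For odd $n$ and $\gamma$ near 1, this exceeds $kt\epsilon_k+1$, and hence exceeds the right side of (7).
- The limiting law of $\Delta_t$ is that of $|X_1|$, for every $k$ and $\lambda$. Its $(1-3\delta)$-quantile is asymptotic to $c\epsilon$ as $n\to\infty$ and then $\delta\to0$. Since $c\ge1/(\sqrt2(1-\gamma))$, the asymptote $\epsilon/(1-\gamma)$ of (4) is tight in this limit to within a factor of $\sqrt2$.

**Dependence on the number of states.** Take $N$ absorbing states, each paying fair signs, and let $\hat V_{t-1}=V^\pi=0$. Fix $n$ large enough that $\epsilon_k<1$. As $N\to\infty$, with probability tending to one, some state sees only $+1$ among its $nk$ rewards. Then $\Delta_t=A>A\epsilon_k$. So for no pair $(\gamma,k)$ does (1) hold with total failure probability $\delta$ regardless of $N$.

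## 5 Conclusion

One deviation bound for the whole backup proves the Kearns–Singh recurrence for every discount factor and backup length at which it is valid, and gives a correct replacement for the rest. For constant initial estimates, their learning-curve bounds follow from a short induction that does not need the recurrence. Longer backups forget the initial error faster, but the worst-case asymptotic error has the same order for all $k$ and $\lambda$.
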